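# Symmetric Lee Bounds with Several Outcomes: Sharpness, Ellipses, and Point Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okamoto (2025) tightens the Lee bounds by assuming that the always-takers' treated outcome is symmetric, and shows that the resulting quantile bounds are attainable under a tail condition. We ask how far these bounds can be improved when two or more outcomes are jointly symmetric. Suppose the observed density is continuous, positive, vanishing at infinity and not constant on any open set. We characterise when the quantile bounds are sharp for every linear index of the outcomes. The density must then be elliptical outside a central ellipsoid whose probability is at most the trimming share. The proof rests on a connection with outer billiards. We also show that the improvement can be total. For every trimming share in $(0,1)$, there is a smooth bivariate density for which every index satisfies the tail condition, yet the treatment effect is point identified. For sufficiently small trimming shares, this density can be log-concave.

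## 1 Introduction

When outcomes in an experiment are missing non-randomly, researchers often report the bounds of Lee (2009). Okamoto (2025) shows that these bounds can be narrowed considerably if the treated outcome of the always-takers is symmetric. If always-takers form at least a share $p$ of the selected treated units, their mean lies between the $p/2$ and $1-p/2$ quantiles of the observed outcome. Both endpoints are attainable under a *tail smoothness* condition, which every symmetric unimodal density and many skewed densities satisfy.

Experiments usually record several outcomes that go missing together. In Okamoto's application, these are maths and Hindi scores, and each is bounded separately. For the original Lee bounds, this entails no loss: the bounds computed from a linear index of the outcomes remain sharp when the joint distribution is available (Kurisu, Okamoto and Otsu, 2026, Theorem 3.1).

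This article shows that the situation under symmetry is very different. We impose Okamoto's symmetry assumption on every linear index, which amounts to joint symmetry, and obtain two results.

The first says *when* the quantile bounds can be improved. Consider an observed density that is continuous, positive, vanishing at infinity and not constant on any open set. If the bounds are sharp for all indices at a single value of $p$, the density must be exactly elliptical outside an ellipsoid of probability at most $1-p$. Theorem 1 gives a necessary and sufficient condition. It assumes no differentiability, unimodality or symmetry of the observed density.

The second says *how far* they can be improved. For every $p\in(0,1)$, Theorem 2 constructs two outcomes such that each linear index satisfies tail smoothness and has bounds at least half as wide as those of a standard normal outcome. Each pair of bounds is thus attainable given that index alone. Nevertheless, the joint distribution identifies the effect exactly.

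Section 2 sets out the model, Sections 3 and 4 present the two results, and Section 5 concludes. Proofs are in the Appendix.

### Related Literature

Trimming bounds originate with Horowitz and Manski (1995) and Lee (2009). Semenova (2025) and Kurisu et al. (2026) treat multiple outcomes without symmetry. Arias-Castro and Jiang (2021, Theorem 1) identify the largest symmetric component of a univariate density. Our preliminary Lemma 1 is a direct adaptation of their formula and of Okamoto's attainability argument.

The intersection of the quantile bounds over all indices is a halfspace depth region, or floating body (Nagy, Schütt and Werner, 2019). In dimension at least three, Olovjanishnikoff (1941) proved that a convex body is an ellipsoid if each of its sections tangent to an inner convex body is symmetric about a point of contact. That theorem has no planar analogue, and our level sets are not assumed convex.

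The closest mathematical work is Bialy (2024). He proved that a closed convex $C^2$ curve of positive curvature is an ellipse if its exterior is foliated by continuous non-contractible invariant curves of the outer billiard map. Our depth region is not known in advance to have this regularity. We therefore prove a version for any strictly convex body, using a monotonicity property that sharpness supplies. The integration scheme in Lemma 3 and its reduction to the Blaschke–Santaló inequality are Bialy's.

## 2 Bounds with Several Outcomes

### 2.1 Selection Model and Assumptions

Let $D\in\{0,1\}$ be the treatment, $S_0,S_1\in\{0,1\}$ the potential selection indicators, and $Y_0^*,Y_1^*\in\mathbb R^d$ the potential outcomes. We observe $D$, $S=S_D$ and $Y=SY_D^*$. The target is
$$\tau=\mathbb E[Y_1^*-Y_0^*\mid S_0=S_1=1].$$

**Assumption 2.1** (Independent Assignment). $D$ is independent of $(Y_1^*,Y_0^*,S_1,S_0)$.

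**Assumption 2.2** (Stochastic Monotonicity). For a known $\vartheta_L\in(0,1]$, $\mathbb P[S_1=1\mid S_0=1]\ge\vartheta_L$. Given $S_0=1$, the indicator $S_1$ is independent of $(Y_1^*,Y_0^*)$.

**Assumption 2.3** (Joint Symmetry). Given $S_0=S_1=1$, the vectors $Y_1^*-m$ and $m-Y_1^*$ have the same law for some $m$.

Lee's monotonicity is the case $\vartheta_L=1$. We assume throughout that $Y$ is integrable. By the Cramér–Wold theorem, Assumption 2.3 then holds if and only if every index $u\cdot Y_1^*$ is symmetric for always-takers. It is stronger than symmetry of each coordinate.

Put $\alpha_j=\mathbb P[S=1\mid D=j]>0$, $\eta_0=\mathbb E[Y\mid D=0,S=1]$ and
$$p=\max\{\vartheta_L\alpha_0,\ \alpha_0+\alpha_1-1\}/\alpha_1 .$$
This is Okamoto's $\vartheta q_0$. We assume $p<1$ and call $1-p$ the trimming share.

Let $X$ have the law of $Y$ given $D=S=1$, with density $f$. For a unit vector $u$, let $f_u$ be the density of $u\cdot X$, and define
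$$Q(u)=\max\{t:\mathbb P[u\cdot X\ge t]\ge p/2\}.$$
Okamoto's Theorem 2, applied to the index $u\cdot Y$, gives the *quantile bounds*
$$-Q(-u)\le u\cdot(\tau+\eta_0)\le Q(u).\tag{2.1}$$
His tail smoothness condition for this index is the inequality
$$f_u(Q(u)+t)\le f_u(Q(u)-t)\quad\text{for all }t\ge0,\tag{2.2}$$
together with the same inequality for $-u$. It makes both endpoints attainable when only the index is observed.

### 2.2 Partial Identification

Define
$$A(m)=\int\min\{f(m+x),f(m-x)\}\,dx,\qquad \Theta=\{m:A(m)\ge p\}.$$

**Lemma 1.** *Under Assumptions 2.1–2.3, the identified set for $\tau$ is $\Theta-\eta_0$. The set $\Theta$ is compact, and $u\cdot m\le Q(u)$ for all $m\in\Theta$. A point $m$ with $u\cdot m=Q(u)$ belongs to $\Theta$ if and only if*
$$f(m+x)\le f(m-x)\quad\text{for almost all }x\text{ with }u\cdot x\ge0.\tag{2.3}$$

We call the bound $Q(u)$ *sharp* if $u\cdot m=Q(u)$ for some $m\in\Theta$. If $f$ is continuous, (2.3) holds everywhere on the half-space. Applying it to both $x$ and $-x$ gives
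$$f(m+x)=f(m-x)\quad\text{for all }x\perp u.\tag{2.4}$$

**Example 1.** Let $f$ be an equal mixture of two centred bivariate normal densities with unit variances and correlations $0$ and $1/2$. Each outcome is standard normal, so its quantile bounds are $\pm z_p$, where $z_p=\Phi^{-1}(1-p/2)$. Every index is symmetric and unimodal, so (2.2) always holds.

On the line $y_1=z_p$, however, $f$ is proportional to a mixture of $\mathcal N(0,1)$ and $\mathcal N(z_p/2,3/4)$, which is asymmetric. Hence (2.4) fails, and the second outcome strictly tightens the bounds on the first for every $p$.

## 3 When Are the Bounds Sharp?

### 3.1 Motivation and Idea

With one outcome, (2.4) is vacuous and sharpness is an inequality restriction. With more outcomes, it imposes equalities.

Suppose $d=2$ and all bounds are sharp, and let $C$ be the convex hull of $\Theta$. From a point outside $C$, draw a tangent to $C$ and reflect the point through the point of contact. This is the *outer billiard map*. Equation (2.4) says that it preserves $f$, so the level curves of the density are invariant curves. Bialy's theorem suggests that only an ellipse can have so many of them.

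### 3.2 Assumption and Characterisation

**Assumption 3.1** (Regularity). The density $f$ is continuous and positive on $\mathbb R^d$, tends to zero at infinity, and is not constant on any non-empty open set.

**Theorem 1.** *Let $d\ge2$ and $p\in(0,1)$, and let $f$ satisfy Assumption 3.1. The following are equivalent.*

*(a) The bound $Q(u)$ is sharp for every unit vector $u$.*

*(b) There are $c\in\mathbb R^d$, a positive definite matrix $\Sigma$ and a non-increasing function $\psi$ on $[1,\infty)$ such that $Q(u)=u\cdot c+\sqrt{u\cdot\Sigma u}$ for all $u$ and, with $\varrho(y)=|\Sigma^{-1/2}(y-c)|$,*
$$f(y)=\psi(\varrho(y))\ \text{ if }\varrho(y)\ge1,\qquad f(y)\ge\psi(2-\varrho(y))\ \text{ if }\varrho(y)<1.$$

*In this case, $\mathbb P[\varrho(X)<1]\le1-p$. Otherwise, the bound fails to be sharp for a non-empty open set of directions.*

The attrition rates in Okamoto's application give $p\approx0.95$ under exact monotonicity. At that value, sharpness for all indices requires exact ellipticity on a region carrying about 95% of the probability or more.

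**Corollary 1.** *Let $d\ge2$ and $p\in(0,1)$, and let $f$ be a finite mixture of non-degenerate normal densities. All bounds are sharp if and only if the components have a common mean and proportional covariance matrices.*

**Remark 1.** Assumption 3.1 cannot simply be dropped. If $f$ is uniform on any origin-symmetric planar convex body, such as a square, all bounds are sharp.

To see this, choose linear coordinates in which $u\cdot y=y_2$ and the chord at height $q=Q(u)$ has midpoint $m=(0,q)$. The section at height $t$ is $[-w(-t),w(t)]$, where $w$ is concave and $w(q)=w(-q)$. The function $w(t+2q)-w(t)$ is non-increasing and vanishes at $t=-q$. Thus $w(q+s)\le w(s-q)$ and $w(-q-s)\le w(q-s)$ whenever $s\ge0$ and the section at $q+s$ is non-empty. This is (2.3).

## 4 How Far Can the Bounds Be Tightened?

One might hope that the loss is small whenever tail smoothness holds for every index. The next result shows that the entire width of the bounds can be removable.

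**Theorem 2.** *For every $p\in(0,1)$, there is a positive $C^\infty$ density $f$ on $\mathbb R^2$ such that:*

*(i) for every unit vector $u$, condition (2.2) holds and $Q(u)\ge z_p/2$;*

*(ii) $\Theta=\{0\}$, so $\tau$ is point identified under Assumptions 2.1–2.3.*

*There is $p_0<1$ such that, for $p\in(p_0,1)$, the density can also be chosen log-concave.*

The construction perturbs a normal density by an asymmetry that nearly cancels along every line. Each index then looks almost normal, and trimming can move its centre in either direction. In the joint distribution, the whole trimming share is needed to remove the asymmetry, and none remains to move the centre.

## 5 Conclusion

For the Lee bounds, outcomes can be analysed one index at a time without loss. Under joint symmetry and Assumption 3.1, this is possible only for the essentially elliptical densities of Theorem 1. Checking tail smoothness index by index gives no protection, since it can hold for all indices while the effect is point identified.

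These results concern identification only. We do not treat estimation of $\Theta$, and Theorem 1 does not cover densities with bounded support.

## Appendix: Proof of Theorems

We use standard facts on support functions (Schneider, 2014) and the following result. Write $C^\circ=\{\xi:\xi\cdot y\le1\text{ for all }y\in C\}$.

**Blaschke–Santaló inequality** (for the equality case, see Petty, 1985; Meyer and Pajor, 1990). *Every planar convex body $C$ has an interior point, its Santaló point, such that with this point as origin, $\operatorname{area}(C)\operatorname{area}(C^\circ)\le\pi^2$. Equality holds only for ellipses.*

### Proof of Lemma 1

Assumptions 2.1–2.2 give $\mathbb E[Y_0^*\mid S_0=S_1=1]=\eta_0$ and $\mathbb P[S_0=S_1=1]\ge p\alpha_1$. Hence the always-takers' treated outcome has a density $g$ with $pg\le f$. If $g$ is symmetric about $m$, then $m=\tau+\eta_0$ and $pg(m+x)\le\min\{f(m+x),f(m-x)\}$. Thus $A(m)\ge p$.

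Conversely, let $A(m)\ge p$ and put $g(y)=\min\{f(y),f(2m-y)\}/A(m)$. Give $(S_0,S_1)=(1,1),(1,0),(0,1),(0,0)$ the probabilities
$$p\alpha_1,\qquad\alpha_0-p\alpha_1,\qquad(1-p)\alpha_1,\qquad1-\alpha_0-\alpha_1+p\alpha_1 .$$
Let $Y_1^*$ have density $g$ on both strata with $S_0=1$, and density $(f-pg)/(1-p)$ on the others. Draw $Y_0^*$ independently from the observed control law, and draw $D$ independently. This satisfies the assumptions, reproduces the data and has $\tau=m-\eta_0$.

Finally,
$$A(m)=2\int_{u\cdot x\ge0}\min\{f(m+x),f(m-x)\}\,dx\le2\,\mathbb P[u\cdot X\ge u\cdot m],$$
with equality if and only if (2.3) holds. The right side equals $p$ when $u\cdot m=Q(u)$ and is smaller when $u\cdot m>Q(u)$. So $\Theta$ is bounded. It is closed because translation is continuous in $L^1$. ∎

### Two lemmas for Theorem 1

**Lemma 2.** *Under the hypotheses of Theorem 1 and (a), $C=\operatorname{conv}\Theta$ is a strictly convex body with support function $Q$. Its boundary point $m(u)$ with outer normal $u$ satisfies (2.3) and (2.4). Moreover,*
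$$f(z)>f(y)\ \text{ whenever $z\notin C$ lies strictly between $y$ and a point of }\operatorname{int}C.\tag{A.1}$$

*Proof. Step 1: the body.* By (a), $C$ has support function $Q$. It has interior points because $Q(u)+Q(-u)>0$ for all $u$.

Suppose two points of $\Theta$ lie on the same supporting hyperplane. By (2.4), the restriction of $f$ to that hyperplane has two centres of symmetry, so it is periodic. This is impossible for a positive function vanishing at infinity. Hence each supporting hyperplane meets $C$ in a single point $m(u)\in\Theta$, and Lemma 1 applies to it.

*Step 2: monotonicity along tangent lines.* Fix $m=m(u)$ and a unit vector $e\perp u$. Take lines parallel to $e$ through interior points of $C$ converging to $m$. They meet $C$ in chords $[a_k,a_k+\ell_ke]$ with $\ell_k>0$. Strict convexity gives $a_k\to m$ and $\ell_k\to0$.

The vector $e$ has negative inner product with an outer normal at $a_k$, and positive inner product with one at $a_k+\ell_ke$. Applying (2.3) at these two points gives
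$$f(a_k-te)\le f(a_k+te)\le f\big(a_k-(t-2\ell_k)e\big)\qquad(t\ge\ell_k).$$
Iterating and letting $k\to\infty$, we obtain $f(m-te)\le f(m-t'e)$ for all $t>t'>0$.

*Step 3: monotonicity in cones.* Let $y\notin C$, $K=\operatorname{conv}(C\cup\{y\})$ and $z\in K\setminus C$. We show that $f(z)\ge f(y)$.

The function $u\cdot z-Q(u)$ takes both signs on the sphere, which is connected because $d\ge2$. So it vanishes at some $u$. Let $w$ be the last point of $K$ on the ray from $m(u)$ through $z$. Step 2 gives $f(z)\ge f(w)$.

Since $w\in\partial K\setminus C$, either $w=y$ or $w$ lies strictly between $y$ and some $c\in C$. In the second case, a hyperplane supporting $K$ at $w$ contains $y$ and $c$, so it supports $C$ at $c$. Step 2 then gives $f(w)\ge f(y)$.

*Step 4: strictness.* Let $y,z$ be as in (A.1). Every $w$ near $(y+z)/2$ lies in $\operatorname{conv}(C\cup\{y\})\setminus C$ and satisfies $z\in\operatorname{conv}(C\cup\{w\})$. Hence $f(y)\le f(w)\le f(z)$. If $f(y)=f(z)$, then $f$ is constant on an open set, which is excluded. ∎

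**Lemma 3.** *Let $C\subset\mathbb R^2$ be a strictly convex body. Let $g:\mathbb R^2\to(0,\infty)$ be continuous and vanish at infinity. Suppose that $g$ satisfies (A.1), and that its restriction to each supporting line of $C$ is symmetric about the point of contact. Then $C$ is an ellipse.*

*Proof.* Put the origin at the Santaló point. Let $J$ be rotation by $\pi/2$, and set $u=(\cos\theta,\sin\theta)$ and $v=Ju$. By strict convexity, the support function $h(\theta)$ is $C^1$. The point of contact is $m(\theta)=hu+bv$, where $b=h'$.

The distribution $h+h''$ is a non-negative measure, and the integral of $h$ against it is $2\operatorname{area}(C)$. Let $r\ge0$ be the density of its absolutely continuous part. Then
$$m'(\theta)=r(\theta)v\ \text{ for almost every }\theta,\qquad\int_0^{2\pi}rh\,d\theta\le2\operatorname{area}(C).\tag{A.2}$$

*Step 1: level curves.* Let $\lambda_0=\min_{\partial C}g=g(m(\theta_0))$. The function $\gamma=(g-\lambda_0)_+$ is continuous with compact support. Set $M(\theta)=\int_{u\cdot y>h(\theta)}\gamma(y)\,dy$. As in Dupin's classical theorem on flotation,
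$$M'(\theta)=\int_{\mathbb R}s\,\gamma(m(\theta)+sv)\,ds,$$
which vanishes by symmetry.

By (A.1) and continuity, $g\le g(m(\theta_0))$ on the half-plane beyond the supporting line at $\theta_0$. Thus $M(\theta_0)=0$, and so $M\equiv0$. It follows that $g\le\lambda_0$ on $\Omega=\mathbb R^2\setminus C$, and hence $g=\lambda_0$ on $\partial C$.

Along each ray from the origin, $g$ now decreases strictly in $\Omega$ from $\lambda_0$ to $0$. Therefore $y\mapsto(g(y),\arg y)$ is a homeomorphism from $\Omega$ onto $(0,\lambda_0)\times S^1$.

*Step 2: the outer billiard map.* Put $y_\pm=m(\theta)\pm sv$ for $s>0$. Each of the maps $(\theta,s)\mapsto y_\pm$ is a homeomorphism onto $\Omega$.

The implicit function theorem applied to $u\cdot y=h(\theta)$ shows that $\theta$ is a $C^1$ function of $y_\pm$, with gradient $\mp u/s$. By the coarea formula, both maps carry $s\,ds\,d\theta$ to Lebesgue measure.

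Define the homeomorphism $T$ by $Ty_-=y_+=2m(\theta)-y_-$. Whenever $m'(\theta)=rv$, it is differentiable at $y_-$, with invertible derivative
$$DT\,\zeta=-\zeta+\frac{2r}{s}(u\cdot\zeta)\,v.\tag{A.3}$$
The map $T$ preserves each level curve and has no fixed points. An orientation-reversing homeomorphism of a circle has a fixed point, so $T$ preserves the orientation of each level curve.

*Step 3: secants.* For $y\in\Omega$ and $0<t<\pi$, let $y^t$ be the point on the same level curve whose polar angle is larger by $t$. Write the line through $y$ and $y^t$ as $\{z:\xi^t\cdot z=1\}$, where
$$\xi^t=\frac{y}{|y|^2}+\beta^t(y)\,Jy.$$
Then $y^t-y$ is a positive multiple of $J\xi^t$.

For small $t$, the segment $[y,y^t]$ lies in $\Omega$. Since $g(y)=g(y^t)$, condition (A.1) then prevents the line from meeting $\operatorname{int}C$. Thus $\xi^t\in C^\circ$. Consequently,
$$\beta(y)=\limsup_{t\downarrow0}\beta^t(y)$$
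is bounded on $\Omega$. It is Borel measurable because $\beta^t(y)$ is continuous in $(t,y)$.

*Step 4: a pointwise inequality.* Fix $(\theta,s)$ with $m'(\theta)=rv$. Choose $t_k\downarrow0$ with $\beta^{t_k}(y_-)\to\beta_-:=\beta(y_-)$. By Step 2, $T(y_-^{t_k})=y_+^{t_k'}$ with $t_k'\downarrow0$. Along a subsequence, $\beta^{t_k'}(y_+)\to\beta_+\le\beta(y_+)$.

Set $\xi_\pm=y_\pm/|y_\pm|^2+\beta_\pm Jy_\pm$. Differentiability of $T$ gives
$$DT\,J\xi_-=\kappa\,J\xi_+\quad\text{for some }\kappa>0.\tag{A.4}$$
Let $a_\pm=\pm\,\xi_\pm\cdot v$. Since $y_\pm=hu+(b\pm s)v$ and $\xi_\pm\cdot y_\pm=1$,
$$J\xi_\pm=\mp a_\pm u+\frac{1-(s\pm b)a_\pm}{h}\,v.$$
By (A.3), the two components of (A.4) yield $a_-=\kappa a_+$ and $2a_-(s+rh/s)=1+\kappa$. Hence
$$a_++a_-=\frac{(1+\kappa)^2}{2\kappa}\,\frac{s}{s^2+rh}\ge\frac{2s}{s^2+rh}.$$
On the other hand, the definition of $\xi_\pm$ gives
$$a_\pm=\frac{s\pm b}{h^2+(s\pm b)^2}\pm h\beta_\pm .$$
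Combining these and multiplying by $s/h$, we obtain
$$s\,[\beta(y_+)-\beta(y_-)]\ge G(\theta,s)-\frac{2r}{s^2+rh},\tag{A.5}$$
where
$$G(\theta,s)=\frac{k(b+s)+k(b-s)}h,\qquad k(x)=\frac{h^2+bx}{h^2+x^2}.$$

*Step 5: integration.* The terms of order $1/s$ in $G$ cancel, so $(1+s^2)|G|$ is bounded uniformly in $(\theta,s)$. Also,
$$\int_0^\infty G\,ds=\lim_{L\to\infty}\frac1h\int_{b-L}^{b+L}k(x)\,dx=\pi,\qquad\int_0^\infty\frac{2r}{s^2+rh}\,ds=\pi\sqrt{r/h}.$$
Integrate (A.5) with respect to $ds\,d\theta$ over the set where $g(y_+)=g(y_-)>\lambda$. By Step 2, both terms on the left give the integral of $\beta$ over the bounded set $\Omega\cap\{g>\lambda\}$, so they cancel. Letting $\lambda\downarrow0$ yields
$$\int_0^{2\pi}\sqrt{r/h}\,d\theta\ge2\pi.$$
By the Cauchy–Schwarz inequality and (A.2),
$$4\pi^2\le\int_0^{2\pi}rh\,d\theta\int_0^{2\pi}h^{-2}\,d\theta\le4\operatorname{area}(C)\operatorname{area}(C^\circ).$$
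Equality therefore holds in the Blaschke–Santaló inequality, and $C$ is an ellipse. ∎

### Proof of Theorem 1

*(a) implies (b).* Take $C$ from Lemma 2. Let $P$ be the orthogonal projection onto a two-dimensional subspace, and define
$$g(z)=\max\{f(y):Py=z\}.$$
This function is continuous, positive and vanishes at infinity. The body $PC$ is strictly convex, with points of contact $Pm(u)$. By (2.4), $g$ is symmetric on its supporting lines.

To check (A.1) for $g$, suppose $z'=(1-t)z+tPc\notin PC$, where $c\in\operatorname{int}C$ and $0<t<1$. If $y$ attains $g(z)$, then $(1-t)y+tc\notin C$. Therefore
$$g(z')\ge f((1-t)y+tc)>f(y)=g(z).$$
Lemma 3 shows that $PC$ is an ellipse.

Extend $Q$ to $\mathbb R^d$ by positive homogeneity. On every two-dimensional subspace, its odd part is linear and its even part is a Euclidean norm. Additivity and the parallelogram law each involve only two vectors, so both hold on $\mathbb R^d$. Thus $C$ is an ellipsoid.

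Both (a) and (b) are preserved by affine changes of coordinates. We may therefore assume that $C$ is the unit ball, so that $m(u)=u$. By (2.4), the restriction of $f$ to any circle of radius $R>1$ centred at the origin is invariant under rotation by $2\arccos(1/R)$. For a dense set of $R$, this angle is an irrational multiple of $\pi$. Continuity then gives $f(y)=\psi(|y|)$ for $|y|\ge1$, and $\psi$ is decreasing by (A.1).

For $|y|<1$, write $y=|y|u$. Applying (2.3) with $x=u-y$ gives $f(y)\ge f(2u-y)=\psi(2-|y|)$.

*(b) implies (a).* Again take $c=0$ and $\Sigma=I$. Let $u\cdot y\ge1$ and $z=2u-y$. Then
$$|z|^2=|y|^2+4(1-u\cdot y)\le|y|^2,\qquad|y|\ge2-|z|.$$
The first inequality gives $f(z)\ge f(y)$ when $|z|\ge1$, and the second gives it when $|z|<1$. So (2.3) holds at $m=u$, and $Q(u)=1$ is sharp.

Finally, the ellipsoid lies in the slab $-Q(-u)\le u\cdot y\le Q(u)$, which has probability $1-p$. The set of sharp directions is closed, because $\Theta$ is compact and positivity of $f$ makes $Q$ continuous. ∎

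### Proof of Corollary 1

The density is real analytic and satisfies Assumption 3.1. If the components have a common mean and proportional covariances, then (b) holds for a suitably scaled $\Sigma$.

Conversely, assume (b) with $c=0$ and $\Sigma=I$. By analyticity, $f$ is invariant under all rotations. A finite normal mixture determines its distinct components (Yakowitz and Spragins, 1968), so each rotation permutes them. The rotation group is connected, so it fixes each component. Hence every component has mean zero and a scalar covariance matrix. ∎

### Proof of Theorem 2

Let $\phi_1$ and $\phi_2$ be the standard normal densities on $\mathbb R$ and $\mathbb R^2$, and let $\theta$ denote the polar angle of $y$. For a function $w$ on the plane, put $w_u(t)=\int w(tu+sJu)\,ds$. We first record three facts.

*Fact 1.* Let $w(y)=a(y)V(N|y|^2)$, where $a\in C_c^\infty$ and $V$ is smooth and $2\pi$-periodic with mean zero. As $N\to\infty$, $w_u(t)\to0$ uniformly in $(u,t)$. If the support of $a$ avoids $\{y:|y|\in I\}$ for a compact interval $I$, then also $w_u'(t)\to0$ uniformly in $u$ and $|t|\in I$.

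Indeed, let $V_1$ be the mean-zero primitive of $V$. Then
$$V(N(t^2+s^2))=(2Ns)^{-1}\,\partial_sV_1(N(t^2+s^2)).$$
Each integration by parts on $|s|\ge\delta$ therefore gains a factor $N^{-1}$. One integration gives $|w_u|\le O(\delta)+O_\delta(N^{-1})$. For $|t|\in I$, the integrand vanishes near $s=0$, uniformly in $u$ and $t$. Differentiating in $t$ costs one factor $N$, so two integrations give $w_u'=O(N^{-1})$.

*Fact 2.* Let $f$ be proportional to $\phi_2+w$, where $w$ is smooth and supported in the disc $|y|\le R$. Suppose $q=Q(u)\in(0,R]$. There is $c_R>0$, depending only on $R$, such that (2.2) holds provided that, for some $\delta>0$,
$$\sup_{|t-q|\le\delta}|w_u'(t)|+\delta^{-1}\sup_t|w_u(t)|\le c_R\,q.\tag{A.6}$$

To see this, choose $c_R$ so that, for $0\le t\le2R$,
$$\phi_1(q-t)-\phi_1(q+t)=2\phi_1(q)e^{-t^2/2}\sinh(qt)\ge2c_Rqt.$$
By (A.6), $|w_u(q-t)-w_u(q+t)|\le2c_Rqt$. For $t>2R$, both values of $w_u$ vanish.

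*Fact 3.* Let $\sigma$ be odd with $|\sigma|\le1$, and put $H(m)=\int\sigma(x)f(m+x)\,dx$. Since $1-A(m)=\frac12\int|f(m+x)-f(m-x)|\,dx$,
$$1-A(m)\ge H(m)+\frac12\int_{\{\sigma=0\}}|f(m+x)-f(m-x)|\,dx.\tag{A.7}$$

**The log-concave construction.** Fix a non-zero smooth radial $\chi\ge0$ supported in $3\le|y|\le4$. Let $w$ be the function $\chi(y)\cos(3\theta)\cos(N|y|^2)$ divided by its $L^1$ norm. That norm has a positive limit as $N\to\infty$. By Fact 1, we can fix $N$ so that
$$\sup_{|t|\le2}|w_u'(t)|+\sup_t|w_u(t)|\le\min\{1/32,\ c_4/2\}\quad\text{for all }u.$$
Set $f=\phi_2+(1-p)w$. The function $w$ is odd, smooth and compactly supported. So for $p$ near one, $f$ is a positive log-concave density, and $A(0)=p$.

We have $\mathbb P[u\cdot X>0]\ge1/2-(1-p)/8$, and hence
$$\mathbb P[0<u\cdot X<Q(u)]\ge3(1-p)/8.$$
As $p\to1$, $f_u\to\phi_1$ uniformly in $(u,t)$, and $z_p\sim(1-p)/(2\phi_1(0))$. Thus, for $p$ near one and all $u$,
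$$(1-p)/2\le z_p/2\le Q(u)\le1.$$
Fact 2, applied to $(1-p)w$ with $R=4$ and $\delta=1$, proves (i).

Apply (A.7) with $\sigma=\operatorname{sgn}w$. The function $H$ is smooth and invariant under rotation by $2\pi/3$, so $H(m)=1-p+O(|m|^2)$. For small $m$, the region $|x|>5$ contributes at least a positive constant times $|m|$ to the last term of (A.7). Hence $0$ is a strict local maximum of $A$.

The integrand defining $A$ is log-concave in $(m,x)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $0$ is the unique global maximum of $A$, which proves (ii).

**The construction for arbitrary $p$.** Choose a small $\delta\in(0,z_p/4)$ and put $I=[z_p-2\delta,z_p+2\delta]$. Choose radial $\chi_1,\chi_2\in C_c^\infty$ with values in $[0,1]$ such that:

- their supports avoid the origin and $\{y:|y|\in I\}$;
- $\int\phi_2\chi_j>1-p/8$ for $j=1,2$;
- $\{\chi_1>0\}$ is a finite union of annuli;
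- $\chi_1=0$ and $\chi_2=1$ on some open annulus $E$.

Define the odd function
$$\omega(y)=\chi_1(y)\tanh(K\cos\theta)\tanh\big(K\cos(M|y|^2)\big).$$
Fix $K$ so large that $\int\phi_2|\omega|>1-p$ for all large $M$.

Let $U,U'$ be independent and uniform on $[0,2\pi]$. Choose a smooth, positive, $2\pi$-periodic $W$ with mean one, concentrated enough that $\mathbb E\min\{W(U),W(U')\}<p/8$. Put
$$\rho_N(y)=1+\chi_2(y)\big(W(N|y|^2)-1\big),\qquad f_N=\nu_N\,\phi_2\,(1+t_N\omega)\,\rho_N,$$
where
$$\nu_N=\Big(\int\phi_2\rho_N\Big)^{-1},\qquad t_N=\frac{1-p}{\nu_N\int\phi_2|\omega|\rho_N}.$$
As $N\to\infty$, $\nu_N\to1$ and $t_N$ tends to a limit in $(0,1)$. So for large $N$, the $f_N$ are positive smooth densities, bounded uniformly in $N$. Since $\rho_N$ is even, $A_N(0)=p$.

By Fact 1, taking first $M$ and then $N$ large gives $|Q(u)-z_p|\le\delta$ and (A.6) for all $u$. This proves (i). From now on, $M$ is fixed.

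Suppose (ii) fails for infinitely many $N$, so that $A_N(m_N)\ge p$ for some $m_N\ne0$. The $m_N$ are bounded by Lemma 1, so we may assume $m_N\to m$.

We use the following equidistribution property. If $v_N\to v\ne0$ and $x$ has any fixed density, then modulo $2\pi$ the pair $(N|x+v_N|^2,N|x-v_N|^2)$ converges in law to $(U,U')$, jointly with $x$ and independently of it. Indeed, for integers $(k,l)\ne(0,0)$, the gradient of $k|x+v|^2+l|x-v|^2$ vanishes at no more than one point. Integration by parts away from that point verifies Weyl's criterion.

*Case $m\ne0$.* We have $f_N(y)\le2\nu_N\phi_2(y)[1-\chi_2(y)+W(N|y|^2)]$. Therefore
$$A_N(m_N)\le4\nu_N\int\phi_2(1-\chi_2)+4\nu_N\int\phi_2(m_N+x)\min_\pm W(N|x\pm m_N|^2)\,dx.$$
By equidistribution, the right side has a limit strictly below $p/2+p/2$. This is a contradiction.

*Case $m=0$.* Use (A.7) with $\sigma=\operatorname{sgn}\omega$, for which $H(0)=1-p$. This $\sigma$ is a finite signed sum of indicators of annular sectors. Hence
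$$|H(m_N)-H(0)|\le\|f_N\|_\infty\,\|\sigma(\cdot-m_N)-\sigma\|_1\le L|m_N|,$$
with $L$ independent of $N$.

Take concentric annuli $E''\Subset E'\Subset E$. On $E$, we have $\sigma=0$, and $f_N(y)=\nu_N\phi_2(y)W(N|y|^2)$ is even. So for large $N$, (A.7) gives
$$\int_{E'}|f_N(x+m_N)-f_N(x-m_N)|\,dx\le2L|m_N|.$$
Fix a small $\eta>0$ and put $v_N=\lfloor\eta/|m_N|\rfloor\,m_N$. A telescoping sum yields
$$\int_{E''}|f_N(x+v_N)-f_N(x-v_N)|\,dx\le2L\eta.$$
Along a subsequence, $v_N\to v$ with $|v|=\eta$. Equidistribution then gives
$$\int_{E''}\mathbb E\,\big|\phi_2(x+v)W(U)-\phi_2(x-v)W(U')\big|\,dx\le2L\eta.$$
As $\eta\downarrow0$, the left side tends to $\mathbb E|W(U)-W(U')|\int_{E''}\phi_2>0$, while the right side tends to zero. This contradiction proves (ii) for all large $N$. ∎
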